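\documentclass[aps,pra,groupedaddress]{revtex4}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\trace}[1]{\mathrm{tr}\left(#1\right)}

\begin{document}

\title{Local solutions of Maximum Likelihood Tomography are global:\\
a proof by mixing three states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In maximum likelihood quantum state tomography, the density matrix is often written as $T^\dagger T/\mathrm{tr}(T^\dagger T)$, with $T$ triangular. This removes the constraints, at the price of a nonconvex objective function. Gon\c{c}alves, Gomes-Ruggiero, Lavor, Jim\'enez Far\'ias and Souto Ribeiro proved that, for any convex function of the state, each local minimizer with $T$ invertible is nevertheless global. Their proof rests on the existence, uniqueness and continuity of the Cholesky factorization. Here we prove the same theorem from one matrix identity and the definition of convexity. Along a suitable straight line of parameters, the state is exactly a mixture of the initial state, an arbitrary competitor, and a third state whose weight is of second order. No factorization theorem, inverse function theorem or derivative of the objective is used. We also give a one qubit example showing that the invertibility of $T$ cannot be dropped.
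\end{abstract}

\maketitle

\section{Introduction}\label{intro}

An experiment in quantum information usually requires a check of the state that its source produces. Quantum State Tomography (QST) provides this check by measuring many copies of the system and fitting a density matrix to the outcomes. A standard criterion for the fit is maximum likelihood estimation (MLE) \cite{hradil1997}, which leads to the minimization of a convex function over the density matrices. James \emph{et al.} \cite{james2001} handle the constraints by expressing the state through a triangular matrix $T$. The resulting function of $T$ is not convex, so one must ask whether a local minimizer can return a wrong state.

Gon\c{c}alves \emph{et al.} \cite{goncalves2012} showed that it cannot, provided $T$ is invertible. They cover the parameter space by sets on which the norm and the signs of the diagonal are fixed. Using the existence, uniqueness and continuity of the Cholesky factor, they show that each set is homeomorphic to the set of full rank states. A general theorem on such coverings then gives the result.

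Related questions have been studied in optimization. For factors with no triangular restriction, local minimizers correspond to local minimizers of the matrix problem \cite{burer2005,ding2025}, a fact recently applied to QST \cite{aditi2025,muller2026}. This does not directly settle the triangular case, where a local minimizer is compared with fewer neighbours. Levin, Kileel and Boumal \cite{levin2024} showed that a parameterization preserves local minimizers, for all objectives, precisely at the points where it is open, and in particular where it is a submersion. This offers a second route to the theorem of \cite{goncalves2012}, with the inverse function theorem in place of the Cholesky factorization. In both routes, the work lies in solving the nonlinear equation $T^\dagger T=A$ and controlling the solution as $A$ varies. One can avoid this by computing gradients when the objective is differentiable, but the theorem concerns all convex functions.

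Our contribution is a proof, for all convex functions, in which only the linearized equation is solved. The formula for its solution is well known from the perturbation theory of the Cholesky factor; see \cite{stewart1997} and \cite[Sec.~3]{murray2016}. The additional observation, which we have not seen used for this theorem, is that the error of the linearization is itself a positive multiple of a density matrix. There is no need to correct this error, because convexity applies to it directly.

We fix the notation in Section \ref{parameterization} and derive the matrix identity in Section \ref{theory}. The theorem is deduced from it in Section \ref{main}. Section \ref{example}, which is not needed for the proof, shows what can happen when $T$ is singular, and Section \ref{conclusion} contains our conclusions.

\section{MLE and the Parameterized Density Matrix}\label{parameterization}

Let ${\cal S}=\set{\rho \ |\ \rho=\rho^\dagger,\ \rho\succeq0,\ \trace{\rho}=1}$ be the set of $d\times d$ density matrices. Given counts $n_\mu$ for nonzero measurement operators $O_\mu\succeq 0$, MLE minimizes over ${\cal S}$ a negative log-likelihood such as
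$$
F(\rho)=-\sum_\mu n_\mu\log\trace{O_\mu\rho}.
$$
This function may be infinite at singular states. Hence, by a \emph{convex function on ${\cal S}$} we mean any convex $F:{\cal S}\to\R\cup\set{+\infty}$ that is finite at the positive definite states. All real valued convex functions are included, and neither continuity nor differentiability is assumed.

For $t\in\R^{d^2}$, let $T(t)$ be the upper triangular matrix with diagonal $t_1,\dots,t_d$, whose entries above the diagonal have the remaining coordinates as real and imaginary parts. Thus $t\mapsto T(t)$ is a linear bijection onto the upper triangular matrices with real diagonal, and $\trace{T(t)^\dagger T(t)}=\norm{t}^2$. For $t\ne0$, put
\begin{equation}\label{rhot}
\rho(t)=\frac{T(t)^\dagger T(t)}{\norm{t}^2}\in{\cal S},
\qquad
\phi(t)=F(\rho(t)).
\end{equation}
As in \cite{goncalves2012}, we write
$$
\R^{d^2}_{**}=\set{t\in\R^{d^2}\ |\ t_i\neq0 \text{ for } i=1,\dots,d}.
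$$
On this set $T(t)$ is invertible, so $\rho(t)$ is positive definite and $\phi(t)$ is finite.

\section{The mapping $\rho(t)$ along a straight line}\label{theory}

We first show that any state can be mixed into $\rho(t)$ by moving $t$ in a fixed direction.

\begin{prop}\label{mix}
Let $t\in\R^{d^2}_{**}$ and $\sigma\in{\cal S}$. There is $h\in\R^{d^2}_{**}$ such that, for all $s\ge0$, we have $t+sh\in\R^{d^2}_{**}$ and
\begin{equation}\label{identity}
\norm{t+sh}^2\rho(t+sh)=(1+s)\norm{t}^2\rho(t)+s\,\sigma+s^2\norm{h}^2\rho(h).
\end{equation}
\end{prop}

\begin{proof}
Let $T=T(t)$ and write
$$
I+(T^{-1})^\dagger\sigma\,T^{-1}=K+K^\dagger,
$$
where $K$ is the upper triangular part of the Hermitian matrix on the left, with its diagonal halved. Since $\sigma\succeq0$, we have $K_{ii}\ge1/2$. The matrix $H=KT$ is upper triangular with real diagonal entries $K_{ii}t_i$, so $H=T(h)$ for some $h$, and both $h$ and $t+sh$ lie in $\R^{d^2}_{**}$. Now
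\begin{align*}
(T+sH)^\dagger(T+sH)&=T^\dagger T+s\,T^\dagger(K+K^\dagger)T+s^2H^\dagger H\\
&=(1+s)\,T^\dagger T+s\,\sigma+s^2H^\dagger H,
\end{align*}
which is \eqref{identity}.
\end{proof}

\section{Main Result}\label{main}

The next statement is the main result of \cite{goncalves2012}, which appears there as the corollary of Section V.

\begin{teo}\label{local_global}
Let $F$ be a convex function on ${\cal S}$ and let $t\in\R^{d^2}_{**}$ be a local minimizer of $\phi$. Then $F(\rho(t))\le F(\sigma)$ for every $\sigma\in{\cal S}$. In particular, $t$ is a global minimizer of $\phi$.
\end{teo}

\begin{proof}
Subtracting a constant from $F$, we may assume $\phi(t)=0$. Let $\sigma\in{\cal S}$ with $F(\sigma)<\infty$, and take $h$ from Proposition \ref{mix}. Taking traces in \eqref{identity} shows that the three coefficients on the right add up to $\norm{t+sh}^2$. So $\rho(t+sh)$ is a convex combination of $\rho(t)$, $\sigma$ and $\rho(h)$. For small $s>0$, local minimality and convexity give
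\begin{equation}\label{ineq}
0\ \le\ \norm{t+sh}^2\phi(t+sh)\ \le\ s\,F(\sigma)+s^2\norm{h}^2\phi(h).
\end{equation}
Dividing by $s$ and letting $s\to0$, we obtain $F(\sigma)\ge0$.
\end{proof}

The competitor $\sigma$ may be singular, so no density or continuity argument is needed to reach the boundary of ${\cal S}$. We have also not used that $\rho(t)$ is onto, or that a global minimizer exists.

The proof is constructive. The second inequality in \eqref{ineq} holds whether or not $t$ is a local minimizer. Hence, whenever $\sigma$ is a better state than $\rho(t)$, the function $\phi$ decreases to first order along the explicit direction $h$. In particular, if $\phi$ is differentiable at $t\in\R^{d^2}_{**}$ and $\nabla\phi(t)=0$, then $t$ is a global minimizer.

The general theorem on coverings \cite[Theorem IV.1]{goncalves2012} plays no role above, but it is useful for comparison. It states that local minimizers of $f(x(t))$ are global when $f$ is convex on a convex set $\Omega$ and the domain of $x$ is a union of sets $D_\alpha$, each mapped homeomorphically onto $\Omega$. In essence, its proof is as follows. Given a local minimizer $t\in D_\alpha$ and $y\in\Omega$, let $t(s)\in D_\alpha$ be the preimage of $(1-s)x(t)+sy$. Then $t(s)\to t$ as $s\to0$, so for small $s>0$
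$$
0\le f(x(t(s)))-f(x(t))\le s\,[f(y)-f(x(t))].
$$
This is the analogue of \eqref{ineq} without the term in $s^2$. The Cholesky theory in \cite{goncalves2012} serves to construct the curve $t(s)$, that is, to remove a term which disappears in the limit anyway.

\section{An Example on the Boundary}\label{example}

Theorem \ref{local_global} is sometimes summarized by saying that all local minimizers are global. The hypothesis $t\in\R^{d^2}_{**}$ cannot be omitted, however, even for the likelihood of an informationally complete measurement.

\medskip
\noindent{\bf Example.} Let $X,Y,Z$ be the Pauli matrices and $x,y,z$ their expected values in a one qubit state $\rho$. Consider the three measurements $\frac12(I\pm X)$, $\frac12(I\pm Y)$ and $\frac12(I\pm\frac12Z)$, and suppose that the six outcomes occur equally often. Up to a positive factor and an additive constant, the negative log-likelihood is
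$$
F(\rho)=-\log(1-x^2)-\log(1-y^2)-\log(1-z^2/4),
$$
with minimum value $F(I/2)=0$. At $\hat t=(0,0,1,0)$ we have $(x,y,z)=(0,0,-1)$, so $\phi(\hat t)=\log(4/3)>0$. From \eqref{rhot},
$$
x^2+y^2=\frac{4t_1^2\,(t_3^2+t_4^2)}{\norm{t}^4},
\qquad
1-z^2=\frac{4t_1^2\,(t_2^2+t_3^2+t_4^2)}{\norm{t}^4}.
$$
Thus $x^2+y^2\ge(1-z^2)/2$ on the neighbourhood of $\hat t$ where $t_2^2<t_3^2+t_4^2$. There, the inequality $\log(1+u)\le u$ yields
\begin{align*}
\phi(t)-\phi(\hat t)&=-\log(1-x^2)-\log(1-y^2)-\log\left(1+\frac{1-z^2}{3}\right)\\
&\ge x^2+y^2-\frac{1-z^2}{3}\ \ge\ 0 .
\end{align*}
Therefore $\hat t$ is a local minimizer that is not global.

\medskip
This agrees with the results on unrestricted factors \cite{burer2005,ding2025,aditi2025}. A small nonzero entry below the diagonal of $T(\hat t)$ would keep $x=y=0$ and reduce $|z|$, and hence $F$, but the triangular form excludes that move.

\section{Conclusion}\label{conclusion}

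We have proved the theorem of Gon\c{c}alves \emph{et al.}, for every convex function of the density matrix, by splitting a Hermitian matrix into triangular halves, expanding a square and applying convexity once. At any invertible $T$ that is not optimal, the argument turns a better state into a straight line of descent. At a singular $T$ there may be no local descent at all, so a rank deficient output of the triangular parameterization calls for a separate check of optimality, such as the bound of \cite{glancy2012}.

\end{document}
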